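# A Short Proof of the Error Bounds for Robust Off-Policy Evaluation with Heavy-Tailed Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Wan, Qi, Luo and Shi (2024) evaluate a policy under heavy-tailed rewards by taking the pointwise median of least-squares temporal-difference (LSTD) estimates from disjoint blocks of data. Their main theorem bounds the error by a multiple of $\lambda_{\min}^{-1}(\log(1/\delta)/n)^{\alpha/(1+\alpha)}$ when the reward has a finite $(1+\alpha)$-th moment. We give a short, self-contained proof. It rests on an exact identity for the error and one quadratic inequality, used twice. It needs no truncation, no matrix concentration and no bound on the temporal-difference error, and its constants do not depend on the number of features. The companion theorem for importance sampling follows in a few lines.

## 1 INTRODUCTION

Off-policy evaluation (OPE) estimates the value of a policy from data logged under another policy. When rewards are heavy-tailed, a few observations can dominate an average, and standard estimators become unreliable at high confidence levels. Zhu et al. (2024) address this with the median-of-means (MM) method, in a framework called ROAM. Their main result, Theorem 2, concerns its direct-method version, ROAM-DM, with LSTD as the base algorithm. Their Theorem 1 concerns the marginal importance sampling version, ROAM-MIS.

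Their proof for ROAM-DM writes the error in one block as the inverse of a random matrix times an average of temporal-difference (TD) errors, and bounds the two factors separately. For the inverse it refers to the argument for Lemma 3 of Shi et al. (2022), which uses matrix concentration. For the average it refers to Bubeck et al. (2013) and Devroye et al. (2016). The median step is referred to Lugosi and Mendelson (2019).

That route also needs a moment bound for the TD error, which involves the unknown Q-function as well as the reward. The bound is not supplied. In fact, the product of the two norms can have order $\lambda_{\min}^{-3/2}$, which exceeds the claimed $\lambda_{\min}^{-1}$ (Example 1).

We avoid this factorization. Multiplying the LSTD equation by a suitable deterministic vector expresses the error through two centered sample means and the fitted coefficient vector. A single quadratic inequality bounds both the deterministic vector and the fitted one.

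### 1.1 Contribution

First, we prove the ROAM-DM bound for the same estimator, with the same assumptions, number of blocks, sample-size condition and rate. The probabilistic tools are Jensen's inequality, Markov's inequality and the union bound. The whole argument is in Sections A1.1 and A1.3 and relies on no cited result.

Second, the proof makes the hidden constant explicit. It is an absolute constant times $(1-\gamma)^{-1}$, where $\gamma$ is the discount factor. Some dependence on $\gamma$ is unavoidable, and this factor is sharp when $\alpha=1$.

Finally, the same two lemmas prove the ROAM-MIS bound. The remaining theorem of Zhu et al., on pessimistic quantiles, is false as printed. We give a counterexample and a substitute for a fixed policy.

## 2 RELATED WORKS

**Off-Policy Evaluation.** LSTD is due to Bradtke and Barto (1996), and marginal importance sampling for infinite horizons to Liu et al. (2018). Positivity of the LSTD matrix goes back to Tsitsiklis and Van Roy (1997) in the on-policy case. Shi et al. (2022) obtain invertibility from a condition like Assumption 5 below, and Perdomo et al. (2022) analyze LSTD by matrix perturbation.

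The weight in our proof is known: LSTD is an importance sampling estimator with linear weights (Uehara et al., 2020; Duan and Wang, 2020). The normalized second moment of such a weight is the coverage parameter of Amortila et al. (2026), whose bound is dimension-free in its leading term. Li and Jiang (2026) give a short reweighting analysis for finite horizons. These last two papers assume bounded rewards.

Pires and Szepesvári (2012) bound the residual of a noisy linear system through the norm of the estimate, which they control with a penalty. We use the same kind of decomposition. We control the norm by testing the equation against its own solution, which is the standard energy estimate for coercive equations.

**Robust Estimation.** MM originates with Nemirovski and Yudin (1983). Both of our lemmas are known, and we include their short proofs. Lemma 1 is the symmetrization argument for a von Bahr–Esseen type inequality (von Bahr and Esseen, 1965; Hoffmann-Jørgensen and Pisier, 1976). Lemma 2 is the pointwise-median argument of Hsu and Sabato (2016, Section 8); see also Minsker (2015, Theorem 3.1).

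What is new here is the way these ingredients combine to give the heavy-tailed LSTD bound. We know of no earlier argument for that bound other than the one of Zhu et al.

## 3 PRELIMINARIES

**Markov decision process.** Fix a Markov decision process with discount factor $\gamma\in[0,1)$ and a target policy $\pi$. Its Q-function $Q^\pi(s,a)=\sum_{j\ge0}\gamma^j\,\mathbb E^\pi[R_j\mid S_0=s,A_0=a]$ satisfies the Bellman equation

$$
Q^\pi(S,A)=\mathbb E\Big[R+\gamma\sum_a\pi(a|S')Q^\pi(S',a)\,\Big|\,S,A\Big],
$$

where $(S,A,R,S')$ is a transition. Let $\nu$ be the known law of the initial state-action pair under $\pi$. The goal is to estimate $J^\pi=\int Q^\pi\,d\nu$ from a dataset $\mathcal D$ of $n$ transitions.

**Notation.** We write $|\cdot|$ for the Euclidean norm, which for matrices is the Frobenius norm, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The median of an even number of values is the midpoint of the middle two.

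## 4 MM FOR ROBUST OPE

We recall the estimators of Zhu et al. Fix $\delta\in(0,1)$, put $K=\lceil8\log(2/\delta)\rceil$, and suppose $n\ge K$. Split $\mathcal D$ into disjoint blocks $\mathcal D_1,\dots,\mathcal D_K$, each with at least $\lfloor n/K\rfloor$ transitions. Write $\mathbb E_{\mathcal D_k}$ for the average over block $k$.

**ROAM-DM.** Let $\phi(s,a)\in\mathbb R^d$ be bounded features. Rescaling them does not change the LSTD fit, so we take $|\phi(s,a)|\le1$. (For features of norm at most $L$, replace $\lambda_{\min}$ by $\lambda_{\min}/L^2$ in the results.) For a transition, abbreviate

$$
\phi=\phi(S,A),\qquad \phi'=\sum_a\pi(a|S')\phi(S',a),\qquad \psi=\phi-\gamma\phi'.
$$

The LSTD coefficient $\widehat\theta_k$ solves

$$
\mathbb E_{\mathcal D_k}\big[\phi\,(R-\psi^\top\widehat\theta_k)\big]=0.\tag{1}
$$

If (1) has no unique solution, $\widehat\theta_k$ may be chosen arbitrarily. Set

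$$
\widehat Q_k(s,a)=\phi(s,a)^\top\widehat\theta_k,\qquad
\widehat J^\pi_{\rm DM}=\int\operatorname{Median}_k\widehat Q_k\,d\nu.
$$

**ROAM-MIS.** Let $\omega^\pi$ be the density of the measure $\sum_{j\ge0}\gamma^j\,\mathbb P^\pi((S_j,A_j)\in\cdot)$ with respect to the law of $(S,A)$ in the data. Given estimates $\widehat\omega_k$ of this density, set

$$
\widehat J^\pi_{\rm MIS}=\operatorname{Median}_k\mathbb E_{\mathcal D_k}[\widehat\omega_k(S,A)R].
$$

Zhu et al. include a factor $1-\gamma$ in $\omega^\pi$. With that convention the estimator targets $(1-\gamma)J^\pi$, and both sides of Theorem 1 are multiplied by $1-\gamma$.

## 5 THEORY

The assumptions and the two theorems are numbered as in Zhu et al. (2024). Throughout, $C$ is an absolute constant.

**Assumption 1** (Independent transitions). The $n$ transitions are independent and identically distributed.

**Assumption 2** (Heavy-tailed rewards). $M:=\|R\|_{1+\alpha}$ is finite for some $\alpha\in(0,1]$.

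**Assumption 3** (Overlap). The density $\omega^\pi$ exists.

Zhu et al. also ask that $\omega^\pi$ be bounded away from zero, which we do not need. Put

$$
\varepsilon_n=\Big(\frac{\log(2/\delta)}{n}\Big)^{\frac{\alpha}{1+\alpha}}.
$$

They write $\log(1/\delta)$, which agrees with $\log(2/\delta)$ up to a factor of two in the relevant range $\delta\le1/2$.

**Theorem 1.** *Under Assumptions 1–3, with probability at least $1-\delta$,*

$$
|\widehat J^\pi_{\rm MIS}-J^\pi|\le CM\Big[\max_k\|\widehat\omega_k-\omega^\pi\|_\infty+\|\omega^\pi\|_\infty\,\varepsilon_n\Big].
$$

The estimates $\widehat\omega_k$ may depend on the data in any way. For the main theorem, let $\xi=\mathbb E[\phi'\mid S,A]$.

**Assumption 4** (Realizability). $Q^\pi(\cdot)=\phi(\cdot)^\top\theta^*$ for some $\theta^*\in\mathbb R^d$.

**Assumption 5** (Invertibility). The smallest eigenvalue $\lambda_{\min}$ of $\mathbb E[\phi\phi^\top-\gamma\xi\xi^\top]$ is positive.

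**Theorem 2.** *Under Assumptions 1, 2, 4 and 5, suppose that $\lambda_{\min}\ge10^4\sqrt{\log(2/\delta)/n}$. Then, with probability at least $1-\delta$,*

$$
|\widehat J^\pi_{\rm DM}-J^\pi|
\le\int\big|\operatorname{Median}_k\widehat Q_k-Q^\pi\big|\,d\nu
\le\frac{C}{1-\gamma}\,\lambda_{\min}^{-1}M\varepsilon_n.
$$

The hypothesis is an explicit form of the original condition $\lambda_{\min}\gg(n/\log\delta^{-1})^{-1/2}$. We have not optimized the numerical constants. The original order-of-magnitude statement does not display a dependence on $\gamma$, but Example 2 shows that its constant must have one.

Here is the idea of the proof. Consider a block of size $m$, and let $\Delta X$ be the block average of $X$ minus its expectation. For each $(s,a)$ there is a scalar weight $w$, linear in $\phi$, such that

$$
\widehat Q_k(s,a)-Q^\pi(s,a)=\Delta(wR)-\Delta(w\psi)^\top\widehat\theta_k.
$$

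The first term is an ordinary heavy-tailed mean with $|w|\le2/\lambda_{\min}$. In the second, $|\Delta(w\psi)|$ is at most of order $\lambda_{\min}^{-1/2}m^{-1/2}$. The norm $|\widehat\theta_k|$ is at most of order $\lambda_{\min}^{-1/2}$ times the root mean square of the observed rewards. That root mean square may diverge, but no faster than $Mm^{1/2-\alpha/(1+\alpha)}$. The product therefore has exactly the required order.

Theorem 3 of Zhu et al. says that a lower quantile of the block estimates falls below the true Q-value by a positive margin. This cannot hold in general (Example 3). For a fixed policy, which may be an optimal one, our proof gives the following substitute.

**Corollary 1.** *For each $q\in(0,1/2]$ there is a constant $C_q$ with the following property. Let Assumptions 1, 2, 4 and 5 hold, let the number of blocks $K\le n$ be arbitrary, and suppose $\lambda_{\min}\ge C_q\sqrt{K/n}$. For each $(s,a)$, with probability at least $1-8^{-K}$, the $\lceil qK\rceil$-th smallest of the values $\widehat Q_k(s,a)$ differs from $Q^\pi(s,a)$ by at most*

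$$
\frac{C_q}{1-\gamma}\,\lambda_{\min}^{-1}M\,(K/n)^{\frac{\alpha}{1+\alpha}}.
$$

Subtracting this margin from the quantile gives a valid lower confidence bound.

## 6 EXAMPLES

These examples justify the remarks above and are not used in the proofs. Each has a single action.

**Example 1: bounding the two factors separately loses too much.** Fix $\alpha=1$, $\gamma\in(0,1)$ and $\lambda\in(0,1/2]$. Take four states:

- State $x$ has feature $(1,0)$ and reward $0$. It moves to $y_+$ or $y_-$ with equal probability.
- States $y_\pm$ have features $(0,\pm1)$ and rewards $\pm\lambda^{-1/2}$. They move to $o$.
- State $o$ is absorbing, with zero feature and zero reward.

In the data, $S=y_+$ with probability $\lambda$, and $S=x$ otherwise. Then $M=1$, $\xi=0$, $\lambda_{\min}=\lambda$ and $\theta^*=(0,\lambda^{-1/2})$.

The TD error $R-\psi^\top\theta^*$ equals $\pm\gamma\lambda^{-1/2}$ at $x$ and $0$ at $y_+$. For large $m$, the block average of $\phi(R-\psi^\top\theta^*)$ thus has norm of order $(\lambda m)^{-1/2}$. The inverse LSTD matrix has norm of order $\lambda^{-1}$. The product of these norms has order $\lambda^{-3/2}m^{-1/2}$.

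**Example 2: the constant must depend on $\gamma$.** Take states $0,\frac12,1$, with $\phi(s)=s$ and $R=S$. States $0$ and $1$ are absorbing, and $\frac12$ moves to each of them with equal probability. The initial state and every logged state $S$ equal $\frac12$. With $\kappa=1-\gamma$, we have $\theta^*=1/\kappa$, $M=1/2$ and $\lambda_{\min}=\kappa/4$.

Fix $\delta$ and let $n=Km$. Equation (1) gives $\widehat\theta_k=(\kappa-\gamma Z_k/\sqrt m)^{-1}$, where $Z_k=\sqrt m\,\mathbb E_{\mathcal D_k}[2S'-1]$. Let $\gamma\to1$ with $m=\lceil\kappa^{-2(1+\alpha)}\rceil$. Then $\kappa\sqrt m\to\infty$, so the sample-size condition eventually holds. By the central limit theorem,

$$
\kappa^2\sqrt m\,(\widehat\theta_k-\theta^*)=\frac{\gamma Z_k}{1-\gamma Z_k/(\kappa\sqrt m)}\ \Longrightarrow\ N(0,1).
$$

Hence $2\kappa^2\sqrt m\,(\widehat J^\pi_{\rm DM}-J^\pi)$ converges in law to the median of $K$ independent standard normals, which has no atom at zero. The ratio of the error to $\lambda_{\min}^{-1}M\varepsilon_n$ therefore has exact order $\kappa^{-1}m^{\alpha/(1+\alpha)-1/2}\asymp\kappa^{-\alpha}$ in probability. It diverges for every $\alpha$, and at $\alpha=1$ it matches the factor in Theorem 2.

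**Example 3: a quantile need not undershoot.** Take one state, with $\phi=1$ and $R=1$. Every block returns the exact value $Q^*=1/(1-\gamma)$. Theorem 3 of Zhu et al. asserts that the $q$-quantile is at most $Q^*-\lambda_{\min}^{-1}Mn^{-\alpha/(1+\alpha)}$ with probability at least $1-\exp(-2K(2q-1)^2)$. This lower bound is positive for $q<1/2$, but the event has probability zero.

## 7 CONCLUSIONS AND FUTURE WORKS

The ROAM-DM bound follows from one identity, one quadratic inequality and two elementary lemmas. Heavy tails enter only through the comparison of the $\ell_2$ and $\ell_{1+\alpha}$ norms in Lemma 1. We have not treated dependent transitions or policies learned from the data. The best power of $(1-\gamma)^{-1}$ for $\alpha<1$ also remains to be determined.

## References

Amortila, P., Huang, A., Krishnamurthy, A. and Jiang, N. (2026). A unifying view of coverage in linear off-policy evaluation. *ICLR*. arXiv:2601.19030.

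Bradtke, S. J. and Barto, A. G. (1996). Linear least-squares algorithms for temporal difference learning. *Machine Learning* 22.

Bubeck, S., Cesa-Bianchi, N. and Lugosi, G. (2013). Bandits with heavy tail. *IEEE Transactions on Information Theory* 59.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Annals of Statistics* 44.

Duan, Y. and Wang, M. (2020). Minimax-optimal off-policy evaluation with linear function approximation. arXiv:2002.09516.

Hoffmann-Jørgensen, J. and Pisier, G. (1976). The law of large numbers and the central limit theorem in Banach spaces. *Annals of Probability* 4.

Hsu, D. and Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. *Journal of Machine Learning Research* 17. arXiv:1307.1827.

Li, X. and Jiang, N. (2026). Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474.

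Liu, Q., Li, L., Tang, Z. and Zhou, D. (2018). Breaking the curse of horizon: Infinite-horizon off-policy estimation. *NeurIPS*.

Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: A survey. *Foundations of Computational Mathematics* 19.

Minsker, S. (2015). Geometric median and robust estimation in Banach spaces. *Bernoulli* 21, 2308–2335.

Nemirovski, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Perdomo, J. C., Krishnamurthy, A., Bartlett, P. and Kakade, S. (2022). A complete characterization of linear estimators for offline policy evaluation. arXiv:2203.04236.

Pires, B. Á. and Szepesvári, C. (2012). Statistical linear estimation with penalized estimators: An application to reinforcement learning. *ICML*. arXiv:1206.6444.

Shi, C., Zhang, S., Lu, W. and Song, R. (2022). Statistical inference of the value function for reinforcement learning in infinite-horizon settings. *Journal of the Royal Statistical Society B* 84. arXiv:2001.04515.

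Tsitsiklis, J. N. and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control* 42.

Uehara, M., Huang, J. and Jiang, N. (2020). Minimax weight and Q-function learning for off-policy evaluation. *ICML*. arXiv:1910.12809.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics* 36.

Zhu, J., Wan, R., Qi, Z., Luo, S. and Shi, C. (2024). Robust offline reinforcement learning with heavy-tailed rewards. *AISTATS*. arXiv:2310.18715.

# Supplementary Materials

## A1 THEORETICAL PROOF

For a block of size $m$, write $\mathbb E_m$ for its average, $\Delta X=\mathbb E_mX-\mathbb EX$, and $\rho=m^{-\alpha/(1+\alpha)}$. In Theorems 1 and 2 we have $K\le10\log(2/\delta)$, so every block satisfies

$$
m\ge\frac{n}{2K}\ge\frac{n}{20\log(2/\delta)},\qquad \rho\le5\varepsilon_n.\tag{A1}
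$$

### A1.1 Two Lemmas

**Lemma 1.** *Let $X$ be a scalar-, vector- or matrix-valued function of a transition, with $\|X\|_p<\infty$ for some $p\in[1,2]$. Then*

$$
\frac{\sqrt m}{2}\,\mathbb E|\Delta X|\le\mathbb E\big[(\mathbb E_m|X|^2)^{1/2}\big]\le m^{1/p-1/2}\|X\|_p.
$$

*Proof.* Let $X_1,\dots,X_m$ be the values in the block, let $X_i'$ be independent copies, and let $\sigma_i$ be independent uniform signs. Jensen's inequality and the symmetry of $X_i-X_i'$ give

$$
m\,\mathbb E|\Delta X|\le\mathbb E\Big|\sum_i\sigma_i(X_i-X_i')\Big|\le2\,\mathbb E\Big|\sum_i\sigma_iX_i\Big|\le2\,\mathbb E\Big(\sum_i|X_i|^2\Big)^{1/2}.
$$

The last step uses $\mathbb E_\sigma|\sum_i\sigma_iX_i|^2=\sum_i|X_i|^2$. Next, $(\sum_i|X_i|^2)^{1/2}\le(\sum_i|X_i|^p)^{1/p}$, and by Jensen's inequality the right side has mean at most $m^{1/p}\|X\|_p$. ∎

**Lemma 2.** *Let $e_1,\dots,e_K$ be random functions of $(s,a)$. Suppose that the events "$k$ is good" are independent and that each has probability at least $31/32$. Then, with probability at least $1-\delta$,*

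$$
\int|\operatorname{Median}_ke_k|\,d\nu\le4\max_{k\ \mathrm{good}}\int|e_k|\,d\nu.
$$

*Proof.* By a union bound over sets of indices, the probability that at least $K/4$ indices are bad is at most $2^K32^{-K/4}=2^{-K/4}\le\delta$. Suppose fewer are bad. At any point $(s,a)$, at least $K/2$ of the $e_k$ are at least as large in absolute value as their median, and at least $K/4$ of these are good. Hence $|\operatorname{Median}_ke_k|\le(4/K)\sum_{k\ \mathrm{good}}|e_k|$. Now integrate. ∎

### A1.2 Proof of Theorem 1

We may assume $\|\omega^\pi\|_\infty<\infty$. Then $J^\pi=\mathbb E[\omega^\pi R]$ by the definition of $\omega^\pi$. As in Zhu et al.,

$$
|\mathbb E_m[\widehat\omega_kR]-J^\pi|\le\|\widehat\omega_k-\omega^\pi\|_\infty\,\mathbb E_m|R|+|\Delta(\omega^\pi R)|.
$$

The variable $\mathbb E_m|R|$ has mean at most $M$. By Lemma 1, $|\Delta(\omega^\pi R)|$ has mean at most $2\|\omega^\pi\|_\infty M\rho$. Call a block good if neither variable exceeds $64$ times its bound. By Markov's inequality this has probability at least $31/32$. Apply Lemma 2 to the constant functions $e_k=\mathbb E_{\mathcal D_k}[\widehat\omega_kR]-J^\pi$, and use (A1). ∎

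### A1.3 Proof of Theorem 2

Write $\lambda=\lambda_{\min}$ and $\kappa=1-\gamma$. Fix $t\ge1$ and a block with $\lambda\sqrt m\ge16t$, and drop the block index. We show that, with probability at least $1-4/t$, equation (1) has a unique solution and

$$
\int|\widehat Q-Q^\pi|\,d\nu\le\frac{10t^2M\rho}{\kappa\lambda}.\tag{A2}
$$

The theorem then follows from Lemma 2 with $t=128$ and $e_k=\widehat Q_k-Q^\pi$. Indeed, (A1) gives $\lambda\sqrt m\ge10^4/\sqrt{20}>16\cdot128$ and $\rho\le5\varepsilon_n$.

**The quadratic inequality.** Let

$$
H=2\phi\psi^\top-\kappa\phi\phi^\top=\phi\,\big((1+\gamma)\phi-2\gamma\phi'\big)^\top,
$$

so that $|H|\le4$. For $x\in\mathbb R^d$, put $f=x^\top\phi$ and $g=x^\top\xi$. Conditioning on $(S,A)$ and using Assumption 5,

$$
x^\top(\mathbb EH)x=\mathbb E[f^2-\gamma g^2]+\gamma\,\mathbb E(f-g)^2\ge\lambda|x|^2.\tag{A3}
$$

In particular, $\mathbb E[\psi\phi^\top]$ has a positive definite quadratic form, so it is invertible.

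**The error identity.** Given $(s,a)$, choose $u\in\mathbb R^d$ so that the weight $w=u^\top\phi$ satisfies $\mathbb E[w\psi]=\phi(s,a)$. Taking $x=u$ in (A3) gives $\kappa\,\mathbb Ew^2+\lambda|u|^2\le2u^\top\phi(s,a)\le2|u|$. Therefore

$$
|w|\le|u|\le\frac2\lambda,\qquad
\mathbb Ew^2\le\frac{2|u|-\lambda|u|^2}{\kappa}\le\frac1{\kappa\lambda}.\tag{A4}
$$

The Bellman equation and Assumption 4 give $\mathbb E[wR]=\mathbb E[w\psi]^\top\theta^*=Q^\pi(s,a)$. Any solution of (1) satisfies $\mathbb E_m[wR]=\mathbb E_m[w\psi]^\top\widehat\theta$. Subtracting,

$$
\widehat Q(s,a)-Q^\pi(s,a)=\Delta(wR)-\Delta(w\psi)^\top\widehat\theta.\tag{A5}
$$

**The good event.** Consider the four inequalities

$$
\begin{aligned}
|\Delta H|&\le\frac{8t}{\sqrt m},
&\int|\Delta(w\psi)|\,d\nu&\le\frac{4t}{\sqrt{\kappa\lambda m}},\\
(\mathbb E_mR^2)^{1/2}&\le tM\rho\sqrt m,\qquad
&\int|\Delta(wR)|\,d\nu&\le\frac{4tM\rho}{\lambda}.
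\end{aligned}
\tag{A6}
$$

The integrals run over the pair $(s,a)$ that defines $w$. Apply Lemma 1 with $p=2$ in the first row and $p=1+\alpha$ in the second, using (A4), $|\psi|\le2$ and Fubini's theorem. This shows that each left side has mean at most $1/t$ times the right side. By Markov's inequality, all four hold with probability at least $1-4/t$. We work on this event.

**The fitted coefficient.** Since $|\Delta H|\le8t/\sqrt m\le\lambda/2$, inequality (A3) gives $x^\top(\mathbb E_mH)x\ge\lambda|x|^2/2$ for all $x$. Thus $\mathbb E_m[\phi\psi^\top]$ is invertible, and (1) has a unique solution. Take $x=\widehat\theta$ and put $\widehat f=\widehat\theta^\top\phi$. By (1) and completing the square,

$$
\frac\lambda2|\widehat\theta|^2
\le\mathbb E_m\big[2\widehat f\,\psi^\top\widehat\theta-\kappa\widehat f^{\,2}\big]
=\mathbb E_m\big[2\widehat fR-\kappa\widehat f^{\,2}\big]
\le\frac{\mathbb E_mR^2}{\kappa}.
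$$

Hence $|\widehat\theta|\le tM\rho\sqrt{2m/(\kappa\lambda)}$. Inserting this and (A6) into (A5),

$$
\int|\widehat Q-Q^\pi|\,d\nu
\le\frac{4tM\rho}{\lambda}+\frac{4\sqrt2\,t^2M\rho}{\kappa\lambda}
\le\frac{10t^2M\rho}{\kappa\lambda}.
$$

This proves (A2). ∎

### A1.4 Proof of Corollary 1

The proof of (A2) is valid for any probability measure $\nu$. Apply it with the point mass at $(s,a)$ and $t=4\cdot16^{1/q}$. Since $m\ge n/(2K)$, the choice $C_q=20t^2$ ensures that $\lambda\sqrt m\ge16t$ and that the bound in (A2) is at most the stated margin.

Each block violates (A2) with probability at most $16^{-1/q}$. So the probability that at least $qK$ blocks violate it is at most $2^K16^{-K}=8^{-K}$. Suppose fewer do. At least $qK$ of the values $\widehat Q_k(s,a)$ lie weakly on each side of the $\lceil qK\rceil$-th smallest, so each side contains a value that satisfies (A2). The quantile lies between these two values and therefore obeys the stated bound. ∎
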